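# Prescribed Weights, Bounded Faces, and the Decomposition of Convex Sets

Claude

*Autonomous unpublished manuscript*

## 1. Preliminaries and Notation

Our subject is the representation of the points of a convex set by convex combinations whose coefficients are named in advance. Hirsch and Hoffman [9, Theorem 2.6] proved that every non-empty closed convex set $K$ in a finite dimensional Euclidean space can be written as

$$K=L+C+H. \tag{1}$$

Here $L$ is the lineality space of $K$, $C$ is the recession cone of the line-free section $M=K\cap L^\perp$, and $H$ is the convex hull of the extreme points of $M$. The coefficients used in $H$ have to vary with the point represented, since fixed coefficients applied to the vertices of a polytope yield only finitely many points.

We show that the coefficients can be fixed arbitrarily if each extreme point is relaxed to a point of a bounded face, with dimension roughly proportional to its coefficient. Let $S_k(M)$ be the union of the bounded faces of $M$ of dimension at most $k$, and let $d$ be the largest dimension of a bounded face. For any positive weights $\lambda_1,\dots,\lambda_N$ with sum 1 and maximum $\mu$, we prove

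$$K=L+C+\sum_{i=1}^N\lambda_iS_{k_i}(M),\qquad k_i=\big\lceil(1+\gamma\mu^{1/4})\,\lambda_id\big\rceil, \tag{2}$$

where $\gamma$ is an absolute constant. Since $S_k(M)\subset H$, this implies (1). No restriction is placed on the ratios of the weights, and $K$ need not be polyhedral. A simplex requires $k_i>\lambda_id-1$, so the dimensions are best possible up to rounding and a factor that tends to 1 as $\mu\to0$.

Section 2 derives (2) from results on sums of different compact convex sets. The principal one is a necessary and sufficient condition for a point to lie in the sum of the closures of their skeletons. Section 3 applies (2) to concave minimization under linear constraints, and Section 4 to the fixed charge problem over several periods.

All spaces are real and finite dimensional, and all convex sets are non-empty. A *face* of a closed convex set $A$ is a convex subset containing every segment of $A$ whose relative interior it meets. Faces are closed, a face of a face is a face, and each point lies in the relative interior of exactly one face. For compact $A$ we put

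$$h(A,v)=\max_{x\in A}\langle x,v\rangle,\qquad A(v)=\{x\in A:\langle x,v\rangle=h(A,v)\}.$$

The sets $A(v)$, including $A(0)=A$, are the *exposed faces*. The *$k$-skeleton* $S_k(A)$ consists of the points of $A$ that are not centers of $(k+1)$-dimensional balls in $A$. We call $A'$ a *summand* of $A$ if $A=A'+A''$ for some compact convex $A''$.

Simplicial complexes are finite. The *carrier* of a point is the smallest simplex containing it. A map of oriented simplicial chain complexes is *augmented* if it preserves the sum of the coefficients of every 0-chain. An automorphism of prime order $p$ is *free* if every orbit of simplices has $p$ members.

## 2. Structure of Convex Sets and Their Sums

The representation (1) is a companion of Klee's theorem on extreme points and extreme rays [10], and Soltan [13] has studied it for sets that are not closed. These results do not control the coefficients. The closest work that does is the theorem of Dobbins [6]: every point of a polytope of dimension $nk$ is the mean of $n$ points of its $k$-skeleton. Blagojević, Frick and Ziegler [4] gave a shorter proof. Barba et al. [3] treated unequal weights in the plane, and both [3] and [6] ask about unequal weights in higher dimensions. For polytopes, Dobbins and Frick [7] determined which face dimensions can accompany equal weights, and obtained certain special families of unequal weights.

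Two difficulties separate these results from (2). Arbitrary weights destroy the symmetry used in [4] and [6]. Moreover, skeletons need not be closed, so a limit of approximate solutions need not be a solution. For example, the convex hull of the circle $(x-1)^2+y^2=1$, $z=0$, and the points $(0,0,\pm1)$ has a non-closed 0-skeleton. Its product with a $k$-cube has a non-closed $k$-skeleton.

We meet the first difficulty with a trace computation. We meet the second by confining outer normals to a compact set in general position.¹

**2.1. LEMMA.** *Let $A\subset\mathbb R^d$ be compact and convex, let $k\ge0$, and put $B=\{w:\dim A(w)>k\}$. Then $B$ has measure zero. If $P$ is the convex hull of at most $k$ points and misses $B$, then $\operatorname{conv}(P\cup\{w\})$ misses $B$ for almost every $w$.*

Proof: We may assume $k<d$. Let $\pi$ be the nearest point map onto $A$. The Lipschitz map $\beta(x)=x-\pi(x)$ has the constant value $w$ on $w+A(w)$. If $w\in B$, the projection of this set onto some $k+1$ coordinates has interior, and so contains a rational point. Hence $B$ is covered by countably many sets $\beta(V)$, where $V$ is a linear variety of dimension $d-k-1$. This proves the first assertion.

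If $w\notin B$ and $\operatorname{conv}(P\cup\{w\})$ meets $B$, then $w=a+r(\beta(x)-a)$ for some $a\in P$, some real $r$, and some $x$ in one of these varieties. Such points lie in countably many locally Lipschitz images of spaces of dimension at most $(k-1)+1+(d-k-1)=d-1$. ∎

**2.2. LEMMA.** *For every simplicial complex $\Omega$ and every $N$ there are continuous maps $\varphi_1,\dots,\varphi_N:\Omega\to\Omega$ that send each simplex into itself and have the following property. If $\omega$ lies in a $q$-simplex, the dimensions of the carriers of the points $\varphi_i(\omega)$ have sum at most $q$.*

*If $N$ is prime and $g$ is a free automorphism of order $N$, one can require $\varphi_{i+1}(g\omega)=g\varphi_i(\omega)$, with indices modulo $N$.*

Proof: This is cellular approximation of the diagonal. Define $\varphi=(\varphi_i)$ to be the diagonal map on vertices. Inductively, it maps the boundary of a $q$-simplex $\sigma$ into the $q$-skeleton of the polytope $\sigma^N$. That skeleton is $(q-1)$-connected, so the map extends over $\sigma$ within it. When $g$ is present, extend over one simplex in each orbit and use the required identity on the others. ∎

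Until the end of Theorem 2.4, fix compact convex sets $K_1,\dots,K_N\subset\mathbb R^d$ with $d\ge1$, integers $k_i\ge0$, and a point $z$. Write $S_i=S_{k_i}(K_i)$. Call $J\subset\{1,\dots,N\}$ *small* if

$$\sum_{i\in J}k_i<d.$$

The non-empty small sets form a simplicial complex $\mathcal J$. A *selection* on $J$ is a family of compact convex sets $G_i\subset K_i$, $i\in J$. It is *feasible* if $z$ belongs to

$$\sum_{i\in J}G_i+\sum_{i\notin J}K_i,$$

and *strictly feasible* if $z$ is interior to this set. Both properties are inherited by restrictions to subsets of $J$, including the empty subset.

**2.3. LEMMA.** *Let $T$ be a non-empty simplicial complex. Suppose some of its vertices are marked with pairs $(i,G)$, where $G$ is a compact convex subset of an exposed face of $K_i$ of dimension at most $k_i$. Assume that the marks on each simplex have distinct indices and form a strictly feasible selection, possibly empty.*

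*If $z\notin S_1+\dots+S_N$, there is an augmented integral chain map $\eta$ from $T$ to $\mathcal J$ with these properties.*

(a) *If all vertices of $\sigma$ are marked and $J$ is their set of indices, then $J$ does not occur in $\eta(\sigma)$.*

(b) *Suppose that $N$ is prime, that $K_i$ and $k_i$ do not depend on $i$, that no vertex is marked, and that $T$ has a free automorphism $g$ of order $N$. Then $\eta$ can be chosen to intertwine $g$ with the rotation $i\mapsto i+1$.*

Proof: Let $D=[-1,1]^d$, and let $b>0$ bound the diameters of the $K_i$. For a simplex $\sigma$ of $T$, put $G_i^\sigma=G$ if $\sigma$ has a mark $(i,G)$, and $G_i^\sigma=K_i$ otherwise. Strict feasibility gives an $\varepsilon>0$ such that

$$\sum_ih(G_i^\sigma,v)-\langle z,v\rangle\ge\varepsilon\qquad\text{for all }\sigma\text{ and all }v\in\partial D. \tag{3}$$

Put $\delta=\varepsilon/(6Nb)$. Triangulate $\Omega=T\times D$ by repeated barycentric subdivision of the product cells. Continue until, as $(t,v)$ ranges over any simplex, $v$ varies by less than $\delta$ and each barycentric coordinate of $t$ varies by less than $1/N$.

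*Choice of normals.* Let $B_i=\{w:\dim K_i(w)>k_i\}$. For each mark $(i,G)$ fix $u\notin B_i$ with $G\subset K_i(u)$. Say that $i$ is *tied* at a vertex $\omega=(t,v)$ of $\Omega$ if $t$ has a positive coordinate at a vertex marked $(i,G)$. In that case put $w_i(\omega)=u$ and choose $y_i(\omega)\in G(v)$. Within one simplex of $\Omega$, all vertices at which $i$ is tied use the same $G$ and $u$.

At the other vertices choose $y_i(\omega)\in K_i(v)$, and choose $w_i(\omega)$ within $\delta$ of $v$. Make the latter choices one at a time. By Lemma 2.1 we can ensure at every stage that, on each simplex of dimension at most $k_i$, the convex hull of the values already assigned to $w_i$ misses $B_i$. Extend $w_i$ and $y_i$ affinely over simplices. The image $W_i$ under $w_i$ of the $k_i$-skeleton of $\Omega$ is then compact and disjoint from $B_i$.

With the maps of Lemma 2.2, define open sets

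$$O_i=\{\omega:w_i(\varphi_i(\omega))\notin W_i\}.$$

If $\omega\in O_i$, the carrier of $\varphi_i(\omega)$ has dimension greater than $k_i$. Hence

$$(\sigma\times D)\cap\bigcap_{i\in I}O_i\ne\emptyset\quad\Longrightarrow\quad\sum_{i\in I}(k_i+1)\le\dim\sigma+d. \tag{4}$$

Suppose all vertices of $\sigma$ are marked, with index set $J$, and let $\omega=(t,v)\in\sigma\times D$. Some coordinate of $t$ is at least $1/N$. The corresponding index $i$ is tied at every vertex of the carrier of $\omega$, so $w_i$ is constant on that carrier, with value in $W_i$. Thus

$$(\sigma\times D)\cap\bigcap_{i\in J}O_i=\emptyset. \tag{5}$$

*A vector field.* Let $\pi_i$ be the nearest point map onto $K_i$. For $R>2Nb^2/\varepsilon$ define the continuous maps

$$x_i=\pi_i\circ(y_i+Rw_i)\circ\varphi_i,\qquad s=x_1+\dots+x_N-z.$$

Fix $i$ and $\omega=(t,v)$, and let $\sigma$ be the carrier of $t$. Write $x=x_i(\omega)$, and let $y,w$ be the values of $y_i,w_i$ at $\varphi_i(\omega)$. For all $a\in K_i$,

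$$\langle y+Rw-x,a-x\rangle\le0,\qquad\text{and hence}\qquad\langle w,a-x\rangle\le b^2/R. \tag{6}$$

We claim that

$$\langle x,v\rangle\ge h(G_i^\sigma,v)-3\delta b-b^2/R. \tag{7}$$

Express $\varphi_i(\omega)$ as a convex combination of the vertices of the carrier of $\omega$. Let $\alpha$ be the total coefficient of those at which $i$ is tied. If $\alpha=0$, then $|w-v|\le2\delta$, and (7) follows from (6).

If $\alpha>0$, let $y'\in G_i^\sigma$ be the corresponding weighted mean of $y_i$ over the tied vertices. Each of these values maximizes, over $G_i^\sigma$, a direction within $\delta$ of $v$. Therefore $\langle y',v\rangle\ge h(G_i^\sigma,v)-\delta b$. When $\alpha=1$ we have $x=\pi_i(y'+Ru)=y'$, which gives (7). When $0<\alpha<1$, write

$$y=\alpha y'+(1-\alpha)y'',\qquad w=\alpha u+(1-\alpha)w'',$$

with $y''\in K_i$ and $|w''-v|\le2\delta$. Taking $a=y'$ in (6) gives

$$|y'-x|^2+R\alpha\langle u,y'-x\rangle+(1-\alpha)\langle y''-y'+Rw'',\,y'-x\rangle\le0.$$

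The first two terms are non-negative, because $y'\in K_i(u)$. Hence $\langle w'',y'-x\rangle\le b^2/R$, and (7) follows in this case also.

Summing (7) and using (3), we obtain

$$\langle s(t,v),v\rangle>0\qquad\text{on }T\times\partial D. \tag{8}$$

For $R$ sufficiently large, every zero of $s$ lies in some $O_i$. Otherwise take zeros outside all the $O_i$ along a sequence $R\to\infty$. The compact sets $W_i$ do not depend on $R$, so on a subsequence the points and normals in (6) converge to limits $\bar x_i\in K_i$ and $\bar w_i\in W_i$. By (6), $\bar x_i\in K_i(\bar w_i)\subset S_i$. Since $\sum\bar x_i=z$, this contradicts the hypothesis. Fix such a large $R$.

*The chain map.* For $e\in\{\pm e_1,\dots,\pm e_d\}$ let $P_e=\{\omega:\langle s(\omega),e\rangle>0\}$. These sets and the sets $O_i\setminus(T\times\partial D)$ form an open cover of $\Omega$. Subdivide further until the closed star of each vertex lies in a member of the cover, and label the vertex $e$ or $i$ accordingly.

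No simplex has both labels $e$ and $-e$. The labels therefore define a simplicial map $\ell$ into the join $\Lambda*Q$, where $\Lambda$ is the full simplex on $\{1,\dots,N\}$ and $Q$ is the boundary of the cross-polytope. It maps $T\times\partial D$ into $Q$, and there $\langle\ell,s\rangle>0$. By (8), its restriction to $\{t\}\times\partial D$ is homotopic in $\mathbb R^d\setminus\{0\}$ to the inclusion of $\partial D$. Thus for each vertex $t$ it sends the cycle $\{t\}\times\partial D$ to the fundamental cycle of $Q$.

Fix an oriented $(d-1)$-simplex $\rho$ having coefficient 1 in that cycle. For a chain $c$ of $\Lambda*Q$, let $c/\rho$ be the chain of $\Lambda$ whose coefficient at $I$ is the coefficient of $I*\rho$ in $c$. Since $\rho$ is maximal in $Q$, we have $(\partial c)/\rho=\partial(c/\rho)$. For the same reason, when $c$ has dimension $d$, the coefficient sum of $c/\rho$ equals the coefficient of $\rho$ in $\partial c$. Define

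$$\eta(\sigma)=\ell_\#(\sigma\times D)/\rho,$$

giving $\sigma\times D$ the product orientation. We have $\partial(\sigma\times D)=\partial\sigma\times D\pm\sigma\times\partial D$, and the last term is mapped into $Q$. It follows that $\eta$ is an augmented chain map into $\Lambda$.

If $I$ occurs in $\eta(\sigma)$, then $|I|=\dim\sigma+1$, and the sets $O_i$, $i\in I$, have a common point in $\sigma\times D$. By (4), $I$ is small. Thus $\eta$ maps into the chains of $\mathcal J$, and (5) gives (a).

For (b), let $g$ act on the first factor of $\Omega$. Choose $w_1,y_1$ as above, put $w_{i+1}(g\omega)=w_i(\omega)$ and $y_{i+1}(g\omega)=y_i(\omega)$, and use the equivariant maps of Lemma 2.2. Then $s\circ g=s$ and $gO_i=O_{i+1}$. Choosing the label at one vertex of each orbit and transporting it to the others makes $\ell$, and hence $\eta$, equivariant. ∎

We shall combine this lemma with the Hopf trace formula. Suppose that $T$ is connected, that its real homology vanishes in degrees $1,\dots,\dim\mathcal J$, and that $\tau$ is an augmented real chain map from $\mathcal J$ to $T$. Then $\eta\tau$ induces zero in positive degrees and has trace 1 on $H_0(\mathcal J)$. Consequently

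$$\sum_q(-1)^q\operatorname{tr}\big(\eta\tau\mid C_q(\mathcal J)\big)=1. \tag{9}$$

We also need Asplund's theorem ([2]; see [12, §2.1]): every point of the $k$-skeleton of a compact convex set is a limit of points lying in exposed faces of dimension at most $k$.

Consider selections on small sets in which each $G_i$ is either a single point of the closure $\overline{S_i}$ or an exposed face of $K_i$ of dimension at most $k_i$. A *consistent system* is a finitely supported real function $f$ on these selections that vanishes on the infeasible ones and satisfies

$$f(\emptyset)=1,\qquad\sum_{G_j}f(G,G_j)=f(G). \tag{10}$$

The second equation is imposed for every small $J$, every $j\in J$, and every such selection $G$ on $J\setminus\{j\}$. Negative values are allowed.²

**2.4. THEOREM.** *The point $z$ belongs to $\overline{S_1}+\dots+\overline{S_N}$ if and only if a consistent system exists. If there is one supported on strictly feasible selections, then $z\in S_1+\dots+S_N$.*

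Proof: If $z=\sum x_i$ with $x_i\in\overline{S_i}$, give the value 1 to the selections $(\{x_i\})_{i\in J}$ with $J$ small, and 0 to all others.

Next suppose that $f$ is supported on strictly feasible selections, but that $z\notin\sum S_i$. Regard each selection in the support as a simplex with vertices $(i,G_i)$. Let $T$ be the cone, with an unmarked apex, over the complex these simplices generate. Mark each vertex $(i,G_i)$ by itself, except that a single point is replaced by a nearby point of an exposed face of dimension at most $k_i$. Asplund's theorem permits this. Sufficiently small changes preserve the finitely many conditions of strict feasibility, so Lemma 2.3 supplies $\eta$.

Orient simplices by increasing index, and put

$$\tau(J)=\sum_{G\text{ on }J}f(G)\,[G].$$

By (10), $\tau$ is an augmented chain map. By Lemma 2.3(a), every diagonal entry of $\eta\tau$ is zero. Since $T$ is a cone, this contradicts (9).

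Finally, given any consistent system, adjoin the ball of radius $\varepsilon$ about 0 as $K_{N+1}$, with $k_{N+1}=d$. The small sets are unchanged, and feasible selections become strictly feasible. Hence $z$ is within $\varepsilon$ of $S_1+\dots+S_N$. Let $\varepsilon\to0$ and use compactness. ∎

*Remark.* For polytopes the skeletons are closed and one may use faces alone. Membership in $\sum S_i$ is then equivalent to the solvability of a finite system of linear equations. If all $k_i\ge d/n$ for an integer $n$, each unknown involves a choice of at most $n-1$ faces, however large $N$ may be.

The other half of Lemma 2.3 extends Dobbins' theorem to all compact convex sets, with no closure taken. The reduction to primes is from [6], and the divisibility argument is that of Dold [8].

**2.5. THEOREM.** *Let $n\ge1$ and $k\ge0$ be integers. If $A$ is compact and convex and $\dim A\le nk$, every point of $A$ is the mean of $n$ points of $S_k(A)$.*

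Proof: First let $n=p$ be prime. Passing to the face containing the given point $z$ in its relative interior, we may assume that $z$ is interior to $A\subset\mathbb R^d$ and that $k<d\le pk$. Take $N=p$, $K_i=A/p$ and $k_i=k$. Let $T$ be the join of $p$ copies of $\mathbb Z/p$, with no marks. It is $(p-2)$-connected, and the simultaneous shift is a free automorphism.

If $z$ has no representation, Lemma 2.3(b) gives an equivariant $\eta$. The full index set is not small. Hence $\dim\mathcal J\le p-2$, and the rotation acts freely on $\mathcal J$. By the connectivity of $T$, we can define an equivariant augmented integral chain map $\tau$ from $\mathcal J$ to $T$, one orbit at a time in order of dimension. The diagonal entries of $\eta\tau$ are integers and are constant on orbits. Every trace in (9) is therefore divisible by $p$, a contradiction.

The case $n=1$ is trivial. If $n=pm$, write $z$ as the mean of $p$ points in faces of dimension at most $mk$, and apply induction within those faces. ∎

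The Shapley–Folkman argument [14] represents a point of a $d$-dimensional vector sum using faces whose dimensions total at most $d$. It gives no control over the division of that total. The next theorem bounds each dimension separately when no summand is dominant.

**2.6. THEOREM.** *Let $n\ge1$ and $k\ge0$ be integers, and let $A=K_1+\dots+K_N$ be a sum of compact convex sets with $\dim A\le nk$. Suppose that, for some real $r>n$, every $rK_i$ is a summand of $A$. Then*

$$A=S_k(K_1)+\dots+S_k(K_N).$$

Proof: We use induction on $d=\dim A$, the case $d=0$ being trivial. Write $A=rK_i+K_i'$. Since

$$A(u)=\sum_jK_j(u)=rK_i(u)+K_i'(u),$$

the hypothesis passes to exposed faces. Induction therefore takes care of relative boundary points. After translating the summands, we may assume that all the sets lie in $\mathbb R^d$ and that the given point $z$ is interior to $A$.

By Theorem 2.5, $z=(y_1+\dots+y_n)/n$ with $y_a\in S_k(A)$. Write $y_a=ry_{ia}+y_{ia}'$, with $y_{ia}\in K_i$ and $y_{ia}'\in K_i'$. Then $y_{ia}\in S_k(K_i)$, since a $(k+1)$-ball in $K_i$ centered there would give one in $A$ centered at $y_a$. Also,

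$$0\le r\big(h(K_i,v)-\langle y_{ia},v\rangle\big)\le h(A,v)-\langle y_a,v\rangle.$$

Take all $k_i=k$, so that a small set $J$ has fewer than $n$ elements. For every injection $a:J\to\{1,\dots,n\}$ and every $v\ne0$,

$$\sum_{i\in J}\big(h(K_i,v)-\langle y_{i,a(i)},v\rangle\big)\le\frac nr\big(h(A,v)-\langle z,v\rangle\big)<h(A,v)-\langle z,v\rangle.$$

This says that the selection $(\{y_{i,a(i)}\})_{i\in J}$ is strictly feasible. Let $f$ be its distribution when the injection is chosen uniformly at random. A restriction of a uniform injection is uniform, so (10) holds and Theorem 2.4 applies. ∎

The summands need not be homothetic. For instance, the theorem covers $K_i=\sum_j\lambda_{ij}A_j$ for any finite family of compact convex sets $A_j$ whose sum has dimension at most $nk$, provided $0\le\lambda_{ij}<1/n$ and $\sum_i\lambda_{ij}=1$.

We now pass to weights of arbitrarily different sizes. Given positive weights $\lambda_i$ with total $W$, call positive integers $m_i$ *admissible* if

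$$WA=\sum_i\lambda_iS_{\lceil d/m_i\rceil}(A)$$

for every compact convex $A$ and every integer $d\ge\dim A$. Rescaling the weights does not affect admissibility. We have three rules.

(i) If every $\lambda_i<W/n$, the constant choice $m_i=n$ is admissible. This is Theorem 2.6 with $K_i=\lambda_iA$.

(ii) Divide the indices into blocks. If the constant $n$ is admissible for the block totals, and numbers $m_i$ are admissible within each block, then the numbers $nm_i$ are admissible. Indeed, the point assigned to a block can be decomposed within its own face, and $\lceil\lceil d/n\rceil/m_i\rceil=\lceil d/(nm_i)\rceil$.

(iii) Admissible numbers for a subfamily of total $W'>0$ extend to the whole family, with $m_i\lambda_i>W'$ at every added index.

To prove (iii), put $m_i=\lfloor W'/\lambda_i\rfloor+1$ at the added indices and dispose of them one at a time. When $i$ is reached, the point still to be represented has the form $Vz$, where $z\in A$ and the remaining total $V$ satisfies $V\ge W'+\lambda_i\ge m_i\lambda_i$. By Theorem 2.5, $z$ is the mean of $m_i$ points of $S_{\lceil d/m_i\rceil}(A)$. If $x_i$ is one of them, then $Vz-\lambda_ix_i\in(V-\lambda_i)A$, and the process continues.

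**2.7. LEMMA.** *There is an absolute constant $\gamma$ such that every finite family of positive weights with total 1 and maximum $\mu$ has admissible numbers satisfying*

$$m_i\lambda_i\ge(1+\gamma\mu^{1/4})^{-1}\qquad\text{for all }i.$$

Proof: Put $\theta=\mu^{1/4}$. Applying (iii) to a single largest weight, with admissible number 1, gives $m_i\lambda_i\ge\mu$ for all $i$. This suffices when $\theta>1/100$, if $\gamma$ is large enough. For $\theta\le1/100$ we show, by induction on the number of weights, that one can achieve

$$m_i\lambda_i\ge1-6\theta. \tag{11}$$

Call a weight *coarse* if it exceeds $\theta^8$, and *fine* otherwise. List the coarse weights in decreasing order and cut the list into consecutive blocks, closing a block as soon as its total reaches $\theta^3$. Do the same with the fine weights. At most two blocks are incomplete, and every complete block has a total $V$ with

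$$\theta^3\le V<(1+\theta)\theta^3.$$

Set aside the incomplete blocks, and also the coarse blocks in which the ratio of largest to smallest weight exceeds $1+\theta$. The product of these ratios over all coarse blocks is at most $\theta^{-4}$. Since $\log(1+\theta)\ge\theta/2$, there are at most $8\theta^{-1}\log(1/\theta)$ blocks of the second kind. The weight set aside is thus at most

$$2\theta^3\big(2+8\theta^{-1}\log(1/\theta)\big)\le\theta,$$

where we used $\theta\le1/100$.

Let $W'\ge1-\theta$ be the weight retained. By (i), the number

$$n=\big\lfloor W'/\big((1+\theta)\theta^3\big)\big\rfloor$$

is admissible for the retained block totals. Each such total $V$ satisfies

$$nV\ge\frac{1-\theta}{1+\theta}-\theta^3\ge1-3\theta. \tag{12}$$

In a retained coarse block with largest weight $\lambda^*$, the number $m=\lceil V/\lambda^*\rceil-1$ is admissible by (i). Since $\lambda^*/V\le\theta$, every weight in the block satisfies

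$$m\lambda_i/V\ge(1-\theta)/(1+\theta)\ge1-3\theta.$$

In a retained fine block, the largest normalized weight is at most $\theta^5\le(\theta/2)^4$. The block has fewer members than the whole family, so induction gives admissible numbers with $m_i\lambda_i/V\ge1-3\theta$ there as well.

By (ii) and (12), the retained family has admissible numbers with $m_i\lambda_i\ge(1-3\theta)^2\ge1-6\theta$. Rule (iii) extends them to the weights set aside, and (11) follows. ∎

We can now prove the main result, in the notation of Section 1.

**2.8. THEOREM.** *Let $K$ be a non-empty closed convex set in a finite dimensional Euclidean space, and let $d$ be the largest dimension of a bounded face of $M=K\cap L^\perp$. For any positive $\lambda_1,\dots,\lambda_N$ with sum 1 and maximum $\mu$,*

$$K=L+C+\sum_{i=1}^N\lambda_iS_{k_i}(M),\qquad k_i=\big\lceil(1+\gamma\mu^{1/4})\lambda_id\big\rceil,$$

*where $\gamma$ is the absolute constant of Lemma 2.7. If the weights are equal, $k_i=\lceil d/N\rceil$ suffices. In either case, the faces used for a given point can be chosen so that their dimensions also have sum at most $d$.*

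Proof: We have $K=L+M$, and $M$ contains no line [9, 2.4 and 2.5]. The right-hand side is clearly contained in $K$, so it remains to represent a point $p\in M$.

If the face containing $p$ in its relative interior is unbounded, it has a non-zero recession direction $c\in C$. Since that face contains no line, moving from $p$ in the direction $-c$ leads to a face of smaller dimension. After finitely many such moves we have $p\in q+C$, with $q$ in a bounded face $A$. Lemma 2.7, or Theorem 2.5 for equal weights, gives $q=\sum\lambda_ix_i$ with $x_i$ in a face $G_i$ of $A$ of dimension at most $k_i$.

For the last assertion, take $(x_i)$ to be an extreme point of the compact convex set

$$\Big\{(x_i)\in\prod_iG_i:\ \sum_i\lambda_ix_i=q\Big\}.$$

The direction spaces of the faces containing the $x_i$ in their relative interiors are independent, since a dependence would allow a perturbation in two opposite directions. They all lie in the direction space of $A$, so their dimensions total at most $d$. ∎

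Two examples show how far the dimensions could be lowered. The first is from [7, Lemma 3.2]. If the center of the standard $d$-simplex is $\sum\lambda_ix_i$, every coordinate of $\lambda_ix_i$ is at most $1/(d+1)$. Thus each face containing $x_i$ has dimension at least $\lambda_i(d+1)-1$. For equal weights, $\lceil d/N\rceil$ is exactly the least common bound, because finitely many sets of dimension less than $d$ cannot cover a $d$-polytope.

The second example shows that the factor $1+\gamma\mu^{1/4}$ cannot be replaced by 1. Let $N\ge2$, and let the first $N-1$ weights equal a number $\mu$ slightly greater than $1/N$. In the cube $[0,1]^d$, take the point all of whose coordinates equal $c$, where $\lambda_N<c<\mu$. In each coordinate, none of $x_1,\dots,x_{N-1}$ can equal 1, and they cannot all equal 0. One of these points therefore needs a face of dimension at least $d/(N-1)$. Letting $d\to\infty$ forces a factor of at least $1/((N-1)\mu)$, which is arbitrarily close to $1+1/(N-1)$. The best error term is thus of order between $\mu$ and $\mu^{1/4}$; we have not determined it.

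## 3. The Infimum of a Concave Function on a Section

Hirsch and Hoffman used (1) to prove the following [9, inequality (12)]. If a concave function $\psi$ is bounded below on a line-free closed convex set, then for each point $p$ there is an extreme point $e$ with $\psi(e)\le\psi(p)$. Combined with Theorem 2.8, this gives face dimensions that depend on the number of side conditions and not on the dimension of the set.

**3.1. THEOREM.** *Let $K$ be a line-free closed convex set with recession cone $C$, and let $V$ be a linear variety of codimension $m$ meeting $K$. Let $\psi$ be concave and bounded below on $K\cap V$. Fix positive weights $\lambda_i$ with sum 1 and maximum $\mu$. The infimum of $\psi$ is unchanged on restriction to the points of $K\cap V$ of the form*

$$c+\sum_i\lambda_ix_i,\qquad c\in C,\quad x_i\in S_{k_i}(K),\quad k_i=\big\lceil(1+\gamma\mu^{1/4})\lambda_im\big\rceil.$$

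*If the infimum is attained, it is attained at such a point.*

Proof: Given $p\in K\cap V$, choose an extreme point $e$ of $K\cap V$ with $\psi(e)\le\psi(p)$. The face $G$ of $K$ containing $e$ in its relative interior has dimension at most $m$, since otherwise $G\cap V$ would contain a segment centered at $e$. Apply Theorem 2.8 to $G$. Its bounded faces are faces of $K$, and its recession cone lies in $C$. ∎

## 4. The Fixed Charge Problem over Several Periods

In the fixed charge problem [9, §4], a program is a point of

$$X=\{x\in\mathbb R^n:Px=q,\ x\ge0\},$$

and a set-up is needed for each positive component. Suppose that a program is to be realized as a time average over periods of prescribed relative lengths $\lambda_1,\dots,\lambda_N$, with the constraints holding in every period. Theorem 2.8 limits the number of activities in each period in terms of that period's length.

**4.1. THEOREM.** *Let $X$ be non-empty and bounded, and let $P$ have rank $m$. Let the positive lengths $\lambda_i$ have sum 1 and maximum $\mu$. Every $x\in X$ can be written as $\sum\lambda_ix^{(i)}$, where $x^{(i)}\in X$ has at most*

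$$m+\big\lceil(1+\gamma\mu^{1/4})\lambda_i(n-m)\big\rceil$$

*positive components, and the $N$ programs together have at most $Nm+n-m$ positive components.*

Proof: A point of $X$ with $r$ positive components can be perturbed within $X$ along every vector of $\ker P$ supported on those components. Each face containing it therefore has dimension at least $r-m$. Since $\dim X\le n-m$, both bounds follow from Theorem 2.8. ∎

---

¹ The estimate on $B$ in Lemma 2.1 goes back to Anderson and Klee [1]. Paths in the possibly non-closed 1-skeleton were constructed by Larman and Rogers [11]. The dimension count (4) is modeled on the pigeonhole argument of [4].

² Functions satisfying equations of this kind are known in proof complexity as designs [5]. The partial injections used in Theorem 2.6 form a chessboard complex; see [15] for degree arguments on such complexes.
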